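\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\setlist[enumerate]{itemsep=2pt,topsep=3pt}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\TT}{\mathbb T}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathsf X}
\newcommand{\A}{\mathsf A}
\newcommand{\one}{\mathbf 1}

\title{Dynamic Programming beyond\\ Global Stability and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Stachurski and Yang recently obtained optimality and convergence results for dynamic programs in which every policy operator is globally stable and every candidate value function has a greedy policy. We relax both requirements. First, we keep all of their conclusions while replacing global stability with a strictly weaker order-theoretic condition. For operators with a unique fixed point on a directed value space, this condition cannot be weakened further if value iteration is to converge whenever greedy policies exist along its path. Second, we address their open problem of missing greedy policies. When greedy choice can be suitably approximated, the value space is monotone sigma-complete and policy values are bounded below, the value function exists, the principle of optimality holds, and value iteration and inexact policy iteration converge from suitable initial conditions. The Bellman equation can then fail, and we give two sets of conditions that restore it. We apply the results to robust control and optimal stopping with unbounded costs.
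\end{abstract}

\section{Introduction}

Contraction arguments are unavailable for many dynamic programs, among them undiscounted stopping and shortest path problems. Peng, Stachurski and Yang \cite{PSY} offer a substitute. Their main result, Theorem~3.3, concerns order preserving policy operators on a partially ordered topological space and has four hypotheses. Each policy operator is globally stable, the program is regular (greedy policies exist everywhere), the program is order bounded, and the space is monotone sigma-complete. They conclude that the fundamental optimality properties hold and that value function iteration (VFI), optimistic policy iteration (OPI) and Howard policy iteration (HPI) converge.

The first two hypotheses are restrictive. Global stability fails if one policy cycles forever at positive cost, and it can fail when cumulative discount factors oscillate. Regularity is usually verified through finiteness of the action set, or compactness and continuity. Relaxing it, and finding out which conclusions remain, is posed as an open problem in \cite{PSY}.

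We replace global stability with an order-theoretic condition that we call \emph{weak stability}, and impose it only on policy operators that have a supersolution. Theorem~\ref{t:main} shows that all conclusions of the two abstract theorems of \cite{PSY} continue to hold. It also shows that, for convergence, greedy policies are needed only along the path of the algorithm. Theorem~\ref{t:conv} is a converse to this last statement: on a directed value space, and among operators with a unique fixed point, weak stability and monotone sigma-completeness are exactly what it requires.

We then allow greedy policies to be absent, assuming that finitely many policies can be combined and that greedy choice can be approximated along one trajectory of VFI. Under the same stability, completeness and boundedness conditions, Theorem~\ref{t:weak} gives existence of the value function, a minimizing sequence of policies, the principle of optimality, and convergence of that trajectory and of inexact OPI and HPI. Existence of an optimal policy and uniqueness of the solution to the Bellman equation are lost in general. The value function may even fail to solve the Bellman equation, although VFI converges to it. It is the greatest solution if the policy operators are order continuous. The same holds on weighted function spaces if the operators are nonexpansive, are dominated by a kernel and allow statewise choice (Theorem~\ref{t:bell}).

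Our framework is that of Sargent and Stachurski \cite{SS}, whose convergence theory assumes order stability and order continuity. On a monotone sigma-complete space these also imply weak stability, so one argument now covers their hypothesis and that of \cite{PSY}. Peng, Stachurski and Yeh \cite{PSYeh} have since relaxed regularity, but they assume a contraction condition that is uniform over policies and need exact greedy policies on a closed invariant set. Our handling of improper policies follows Bertsekas and Tsitsiklis \cite{BT} and Bertsekas \cite{B17}. More detailed comparisons follow the theorems.

There are two applications. The first is a robust total cost problem on Borel spaces. It has unbounded costs and no compactness or continuity assumptions, and it satisfies a pointwise transversality condition. The second is the stopping problem of \cite{PSY}, where we replace all uniform bounds on costs by finiteness of the cost of one terminating policy. Unbounded costs are the other open problem raised in that paper.

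Section~\ref{s:prel} sets up the framework, Section~\ref{s:or} proves the main results, and Section~\ref{s:app} gives the applications. Section~\ref{s:con} concludes. Counterexamples are in the appendix.

\section{Preliminaries}\label{s:prel}

We follow the terminology of \cite{PSY,SS} where possible and minimize throughout.

\subsection{Mathematical Preliminaries}

Let $(V,\preceq)$ be a nonempty partially ordered set and write $L(A)$ for the set of lower bounds of $A\subset V$. If $L(A)=L(B)$ and one of the two sets has an infimum, then the other has the same infimum. The notation $v_n\downarrow v$ means that $(v_n)$ is decreasing with infimum $v$. We call $V$ \emph{monotone sigma-complete} if each decreasing sequence with a lower bound has an infimum, and \emph{directed} if any two elements have a common lower bound. A \emph{pospace topology} is one in which $\preceq$ is closed in $V\times V$.

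Let $S\colon V\to V$ be order preserving. It is \emph{order continuous} if $v_n\downarrow v$ implies $Sv_n\downarrow Sv$. Suppose it has a unique fixed point $\bar v$. It is then \emph{globally stable} in a given topology if $S^nv\to\bar v$ for all $v$. It is \emph{order stable} if $v\preceq Sv$ implies $v\preceq\bar v$ and $Sv\preceq v$ implies $\bar v\preceq v$.

A \emph{supersolution} of $S$ is a point $w$ with $Sw\preceq w$. A \emph{descent sequence} for $S$ is a decreasing sequence $(v_n)_{n\geq0}$ with $v_{n+1}\preceq Sv_n$ for all $n$.

\begin{definition}
An order preserving self-map $S$ is \emph{weakly stable} if it has a fixed point $\bar v$ such that
\begin{enumerate}
\item[(S1)] $\bar v\preceq w$ for every supersolution $w$, and
\item[(S2)] $b\preceq\bar v$ for every lower bound $b$ of every descent sequence.
\end{enumerate}
\end{definition}

Applying (S2) to constant sequences shows that $v\preceq Sv$ implies $v\preceq\bar v$. Hence a weakly stable map has only one fixed point and is order stable.

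\begin{lemma}\label{l:ws}
An order preserving map $S$ with fixed point $\bar v$ is weakly stable in each of the following cases.
\begin{enumerate}
\item In some pospace topology, $\bar v$ lies in the closure of every trajectory of $S$. In particular, global stability in such a topology suffices.
\item $S$ is order stable and order continuous, and $V$ is monotone sigma-complete.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be a lower bound of a descent sequence $(v_n)$. In case (i), induction gives $b\preceq v_n\preceq S^nv_0$ for all $n$, so $b\preceq\bar v$ because the order is closed. If $Sw\preceq w$, then $S^nw\preceq w$ for all $n$, and $\bar v\preceq w$ for the same reason.

In case (ii), (S1) is part of the hypothesis. We have $v_n\downarrow u$ for some $u\succeq b$. From $u\preceq v_{n+1}\preceq Sv_n$ and order continuity we get $u\preceq Su$, and so $b\preceq u\preceq\bar v$.
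\end{proof}

Example~\ref{e:strict} gives a weakly stable map that is neither order continuous nor globally stable in any pospace topology.

\subsection{Abstract Dynamic Programs}

An \emph{abstract dynamic program} (ADP) consists of $V$ and a nonempty family $\TT=\{T_\sigma:\sigma\in\Sigma\}$ of order preserving self-maps, the \emph{policy operators}. We put $Tv=\bigwedge_\sigma T_\sigma v$ when this infimum exists. The \emph{Bellman operator} $T$ is order preserving on its domain, and the \emph{Bellman equation} is $Tv=v$.

A policy $\sigma$ is \emph{$v$-greedy} if $T_\sigma v\preceq T_\tau v$ for all $\tau$. The points that have a greedy policy form the set $V_G$. The ADP is \emph{regular} if $V_G=V$, and \emph{order bounded} if some $b$ satisfies $b\preceq T_\sigma b$ for all $\sigma$. We also use
\[
V_\Sigma=\{v: T_\sigma v=v\text{ for some }\sigma\},
\qquad
V_F=\{v: T_\sigma v\preceq v\text{ for some }\sigma\}.
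\]

A policy is \emph{proper} if its operator has a supersolution. The ADP is \emph{weakly stable} if a proper policy exists and $T_\sigma$ is weakly stable for every proper $\sigma$. Nothing is required of the other policies, whose operators have no fixed point. For proper $\sigma$ we denote the fixed point by $v_\sigma$. By (S2), order boundedness of a weakly stable ADP implies that $V_\Sigma$ is bounded below.

\subsection{Defining Optimality}

The \emph{value function} is $v^*=\bigwedge V_\Sigma$, if this exists. A policy is \emph{optimal} if it is proper and $v_\sigma=v^*$. The \emph{fundamental optimality properties} are the following.
\begin{enumerate}
\item[(B1)] Some policy is optimal.
\item[(B2)] $v^*$ exists, lies in $V_G$, and is the only fixed point of $T$ in $V_G$.
\item[(B3)] A policy is optimal exactly when it is $v^*$-greedy.
\end{enumerate}
Property (B3) is \emph{Bellman's principle of optimality}.

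\subsection{Core Algorithms}

Let the ADP be weakly stable, and set $T_\sigma^\infty v=v_\sigma$ for proper $\sigma$. If $T_\sigma v\preceq v$ and $w=T_\sigma^mv$ with $m\in\{1,2,\ldots,\infty\}$, then order preservation and (S1) give
\begin{equation}\label{eq:step}
v_\sigma\preceq w\preceq T_\sigma v\preceq v
\qquad\text{and}\qquad T_\sigma w\preceq w.
\end{equation}

A \emph{run} is a sequence $(v_n,\sigma_n)_{n\geq0}$ such that
\[
T_{\sigma_n}v_n\preceq v_n
\quad\text{and}\quad
v_{n+1}=T_{\sigma_n}^{m_n}v_n
\quad\text{for some } m_n\in\{1,2,\ldots,\infty\}.
\]
By \eqref{eq:step}, along any run
\begin{equation}\label{eq:run}
(v_n)\text{ is decreasing}\qquad\text{and}\qquad L(V_\Sigma)\subset L(\{v_n\}).
\end{equation}
The run is \emph{greedy} if each $\sigma_n$ is $v_n$-greedy. With greedy choices the condition $T_{\sigma_n}v_n\preceq v_n$ need only be imposed at $n=0$, since $T_{\sigma_{n+1}}v_{n+1}\preceq T_{\sigma_n}v_{n+1}\preceq v_{n+1}$.

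In a regular ADP, greedy runs with any step sizes start from every $v_0$ with $Tv_0\preceq v_0$. VFI, OPI and HPI are the cases $m_n\equiv1$, $m_n\equiv m$ and $m_n\equiv\infty$. As in \cite{PSY}, an algorithm \emph{converges} if $v_n\downarrow v^*$ for every such $v_0$.

\subsection{Approximately Greedy Policies}

When the infimum $Tv$ is not attained, we need approximations to it that remain good after further policy operators are applied. Let $\mathbb S$ consist of the identity and all finite compositions of policy operators. For nonempty $A\subset V$, define the \emph{hull}
\[
h(A)=\{u\in V:\ b\preceq Su\text{ for all }S\in\mathbb S\text{ and all }b\in L(SA)\}.
\]

\begin{lemma}\label{l:hull}
Let $A,B\subset V$ be nonempty.
\begin{enumerate}
\item $h(A)$ contains every point lying above a point of $A$, and $L(h(A))=L(A)$.
\item If $B\subset h(A)$, then $h(B)\subset h(A)$.
\item If $T_\sigma A\subset h(A)$, then $h(A)$ is invariant under $T_\sigma$.
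\item We have $u\in h(\{u_k\})$ if $u_k\downarrow u$ and all policy operators are order continuous, or if $u_k\to u$ in a pospace topology in which they are all continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (i) follows from order preservation. The second follows from $A\subset h(A)$ and from taking $S$ to be the identity. In (ii), the hypothesis says that $L(SA)\subset L(SB)$ for all $S\in\mathbb S$, which gives the conclusion. For (iii), we have $T_\sigma h(A)\subset h(T_\sigma A)$ because $ST_\sigma\in\mathbb S$ for all $S\in\mathbb S$, and then (ii) applies. For (iv), each $S\in\mathbb S$ inherits the stated continuity, so $b\preceq Su_k$ for all $k$ implies $b\preceq Su$.
\end{proof}

A sequence of policies $(\tau_k)$ is a \emph{$v$-greedy sequence} if $Tv$ exists and lies in $h(\{T_{\tau_k}v\})$. Repeating a $v$-greedy policy gives one, with no continuity needed, and Lemma~\ref{l:hull}(iv) supplies others. Let $V_R$ be the set of $u\in V_F$ such that each of $u,Tu,T^2u,\ldots$ has a greedy sequence.

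\begin{definition}
An ADP is \emph{weakly regular} if
\begin{enumerate}
\item[(R1)] for all $v,\sigma,\tau$ there is a policy $\rho$ with $T_\rho v\preceq T_\sigma v$ and $T_\rho v\preceq T_\tau v$, and
\item[(R2)] $V_R$ is nonempty.
\end{enumerate}
\end{definition}

Condition (R1) holds when actions can be chosen state by state. A regular and weakly stable ADP is weakly regular, with $V_R=\{v:Tv\preceq v\}$.

Finally, a run is \emph{asymptotically greedy} if $T_\tau v_j\in h(\{T_{\sigma_n}v_n:n\geq0\})$ for all $\tau$ and $j$. Greedy runs have this property. In Section~\ref{s:app} we verify it for runs whose minimization errors vanish at an arbitrary rate.

\section{Optimality Results}\label{s:or}

We first weaken global stability, then prove a converse, and then drop regularity.

\subsection{A Necessary and Sufficient Condition}

The following criterion adapts elementary arguments from \cite{PSY,SS} to allow improper policies.

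\begin{proposition}\label{p:fop}
For a weakly stable ADP, the following are equivalent.
\begin{enumerate}
\item The fundamental optimality properties hold.
\item $v^*$ exists and lies in $V_G$.
\item $T$ has a fixed point in $V_G$.
\end{enumerate}
When $v^*$ exists, every $v^*$-greedy policy is optimal.
\end{proposition}

\begin{proof}
Let $\sigma$ be $v^*$-greedy. For proper $\tau$ we have $T_\sigma v^*\preceq T_\tau v^*\preceq v_\tau$, so $T_\sigma v^*\preceq v^*$. Thus $\sigma$ is proper, and (S1) gives $v_\sigma=v^*$. This proves the last claim and shows that (ii) implies (iii).

Assume (iii) and let $v$ be any fixed point of $T$ in $V_G$. Then $v=v_\sigma$ for a $v$-greedy $\sigma$. For proper $\tau$, the inequality $v\preceq T_\tau v$ and (S2) give $v\preceq v_\tau$. Hence $v=v^*$, which proves (B1) and (B2). A policy $\tau$ is optimal if and only if $T_\tau v^*=v^*$, and $v^*=Tv^*$, so (B3) holds. Finally, (i) contains (ii).
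\end{proof}

\subsection{Sufficient Conditions for Optimality and Convergence}

\begin{theorem}\label{t:main}
Let $(V,\TT)$ be weakly stable.
\begin{enumerate}
\item If $v^*$ exists, then $v_n\downarrow v^*$ along every greedy run.
\item If some greedy run exists, $V$ is monotone sigma-complete and $V_\Sigma$ is bounded below, then $v^*$ exists.
\item Let $(V,\TT)$ be regular. If $T$ has a fixed point, or if $V$ is monotone sigma-complete and $V_\Sigma$ is bounded below, then the fundamental optimality properties hold and VFI, OPI and HPI converge.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a greedy run, \eqref{eq:step} gives $v_{n+1}\preceq T_{\sigma_n}v_n\preceq T_\tau v_n$ for every $\tau$. Thus $(v_n)$ is a descent sequence for all policy operators at once, and (S2) gives $L(\{v_n\})\subset L(V_\Sigma)$. By \eqref{eq:run} the two sets are equal. This proves (i). Under the hypotheses of (ii), the sequence $(v_n)$ is bounded below and so has an infimum, which is then the infimum of $V_\Sigma$.

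In (iii), a greedy run starts from each point of $V_\Sigma$. Hence $v^*$ exists, by Proposition~\ref{p:fop} in the first case and by (ii) in the second. Since $V_G=V$, Proposition~\ref{p:fop} and (i) give the result.
\end{proof}

\begin{remark}
By Lemma~\ref{l:ws}(i), part (iii) contains Theorems~3.2 and~3.3 of \cite{PSY}. Their proofs compare VFI with trajectories of a policy operator, and that comparison suggested (S2). By Lemma~\ref{l:ws}(ii), part (iii) also covers order stable and order continuous programs, the class treated in Theorem~5.5 of \cite{SS}. Different policies may qualify for different reasons.
\end{remark}

\subsection{A Converse}

It is natural to ask whether (S2) could be replaced by convergence of the monotone trajectories of each policy operator. Example~\ref{e:mono} shows that it cannot, even for regular programs. We now show that parts (i) and (ii) of Theorem~\ref{t:main} admit no weaker hypothesis on individual operators with a unique fixed point.

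Let $\mathcal C$ be a class of order preserving self-maps of $V$, each with exactly one fixed point. Assume that $\mathcal C$ contains every order preserving map that has a constant iterate. Such maps are globally stable in every topology, so any relaxation of global stability admits them.

\begin{theorem}\label{t:conv}
If $V$ is directed, then the following are equivalent.
\begin{enumerate}
\item $V$ is monotone sigma-complete and every member of $\mathcal C$ is weakly stable.
\item For every ADP with $\TT\subset\mathcal C$ and $V_\Sigma$ bounded below, and every $v$ such that $Tv\preceq v$ and $v,Tv,T^2v,\ldots$ lie in $V_G$, the value function exists and $T^nv\downarrow v^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} shows that (i) implies (ii). Assume (ii).

Given a strictly decreasing sequence $(v_n)_{n\geq0}$, let $j(v)=\sup\{n:v\preceq v_n\}$, where $j(v)=-1$ if the set is empty and $j(v)=\infty$ is allowed. Define
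\[
R_kv=v_{1+\min\{k,\,j(v)\}}\qquad(k\geq0).
\]
Since $j$ reverses order, each $R_k$ is order preserving. Strictness gives $j(v_n)=n$, so $R_kv_n=v_{1+\min\{k,n\}}$. It follows that $R_k^{k+2}$ is constant with value $v_{k+1}$, and hence $R_k\in\mathcal C$. Moreover,
\begin{equation}\label{eq:R}
R_nv_n=v_{n+1}\preceq R_kv_n\qquad\text{for all }k,n.
\end{equation}

Suppose $(v_n)$ is bounded below. The ADP $\{R_k\}$ has $V_\Sigma=\{v_1,v_2,\ldots\}$, and by \eqref{eq:R} it has $v_n\in V_G$ and $Tv_n=v_{n+1}$. By (ii), $\bigwedge_nv_n$ exists. Any decreasing sequence is eventually constant or becomes strictly decreasing when repetitions are deleted. Hence $V$ is monotone sigma-complete.

Now fix $S\in\mathcal C$ with fixed point $\bar v$. If $Sw\preceq w$, then (ii) applied to $\{S\}$ gives $S^nw\downarrow\bar v$, which proves (S1). For (S2), let $b$ be a lower bound of a descent sequence $(v_n)$.

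If the sequence is eventually equal to $u$, then $b\preceq u\preceq Su$. Consider the ADP made up of $S$ and the constant map with value $u$. The constant map is $u$-greedy, and $V_\Sigma=\{u,\bar v\}$ is bounded below because $V$ is directed. By (ii), $u=v^*\preceq\bar v$.

Otherwise delete repetitions, which leaves a strictly decreasing descent sequence, and take $\TT=\{S\}\cup\{R_k\}$. A common lower bound of $b$ and $\bar v$ bounds $V_\Sigma$. By \eqref{eq:R} and $v_{n+1}\preceq Sv_n$, the operator $R_n$ is $v_n$-greedy and $Tv_n=v_{n+1}$. So (ii) gives $b\preceq\bigwedge_nv_n=v^*\preceq\bar v$.
\end{proof}

\begin{remark}
Since $R_n^mv_n=v_{n+1}$ for all $m\geq1$, the sequence in the last step is also produced by OPI and HPI. A failure of (S2) therefore defeats all three algorithms. The programs in the proof need not be regular, and we do not claim necessity within the regular class in general. Weak stability of $S$ is necessary there too if every point lies below a supersolution of $S$, as when $V$ has a greatest element. Indeed, a descent sequence then satisfies $v_n\preceq S^nw$ for some supersolution $w$, so convergence of VFI for the regular program $\{S\}$ already gives (S1) and (S2).
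\end{remark}

\subsection{Optimality without Greedy Policies}

\begin{theorem}\label{t:weak}
Let $(V,\TT)$ be weakly stable and weakly regular. If $V$ is monotone sigma-complete and $V_\Sigma$ is bounded below, then
\begin{enumerate}
\item $v^*$ exists and $T^nu\downarrow v^*$ for every $u\in V_R$;
\item $v_n\downarrow v^*$ along every asymptotically greedy run;
\item $v_{\sigma_n}\downarrow v^*$ for some sequence of proper policies;
\item Bellman's principle of optimality holds, and the fundamental optimality properties hold if and only if some policy is optimal;
\item every solution of the Bellman equation lies below $v^*$, and $v^*$ is itself a solution if all policy operators are order continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $v\in V_F$ and a finite set $F\subset\Sigma$, repeated use of (R1) yields a policy $\rho$ with
\begin{equation}\label{eq:imp}
T_\rho v\preceq v\qquad\text{and}\qquad T_\rho v\preceq T_\tau v\quad\text{for all }\tau\in F.
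\end{equation}
This policy is proper, and $v_\rho\preceq T_\rho v$ by \eqref{eq:step}. In particular,
\begin{equation}\label{eq:above}
T_\tau v\text{ lies above a point of }V_\Sigma\text{ whenever }v\in V_F\text{ and }\tau\in\Sigma.
\end{equation}

Fix $u\in V_R$. Choose a greedy sequence for each $T^ju$ and list all the policies that occur as $\tau_0,\tau_1,\ldots$. Lemma~\ref{l:hull}(ii) and induction on $j$ show that
\begin{equation}\label{eq:orbit}
u\in h(A)\text{ and }T_{\tau_k}h(A)\subset h(A)\text{ for all }k
\ \implies\ T^ju\in h(A)\text{ for all }j.
\end{equation}

(i) By (S1), \eqref{eq:above} and Lemma~\ref{l:hull}, the set $h(V_\Sigma)$ contains $u$ and is invariant under all policy operators. By \eqref{eq:orbit} it contains every $T^ju$, so $L(V_\Sigma)\subset L(\{T^ju\})$. Since $Tu\preceq u$, the sequence $(T^ju)$ is a descent sequence for every policy operator, and (S2) gives the opposite inclusion. Monotone sigma-completeness now yields (i).

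(ii) Let $A=\{v_n\}$. Since $v_{n+1}\preceq T_{\sigma_n}v_n$, each $T_{\sigma_n}v_n$ lies in $h(A)$. As the run is asymptotically greedy, Lemma~\ref{l:hull}(ii) gives $T_\tau A\subset h(A)$ for all $\tau$. Hence $h(A)$ is invariant under all policy operators.

Fix a proper $\tau$ and let $w_0=v_0$. Given $w_k\in V_F$, choose $\rho$ as in \eqref{eq:imp} with $v=w_k$ and $F=\{\tau\}$, and put $w_{k+1}=T_\rho w_k\in V_F$. Then $(w_k)$ is a descent sequence for $T_\tau$ contained in $h(A)$. Every lower bound of $A$ is a lower bound of $(w_k)$, and so lies below $v_\tau$ by (S2). Together with \eqref{eq:run}, this gives $L(A)=L(V_\Sigma)$.

(iii) Build a run with $v_0=u$ and $v_{n+1}=v_{\sigma_n}$, choosing $\sigma_n$ as in \eqref{eq:imp} with $v=v_n$ and $F=\{\tau_0,\ldots,\tau_n\}$. Let $A=\{v_n\}$. For $n\geq\max\{j,k\}$,
\[
v_{n+1}\preceq T_{\sigma_n}v_n\preceq T_{\tau_k}v_n\preceq T_{\tau_k}v_j.
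\]
Thus $T_{\tau_k}A\subset h(A)$ for every $k$. Lemma~\ref{l:hull}(iii) and \eqref{eq:orbit} place every $T^ju$ in $h(A)$, so $L(A)\subset L(\{T^ju\})=L(V_\Sigma)$. By \eqref{eq:run}, $v_{\sigma_n}\downarrow v^*$.

(iv) If $\sigma$ is optimal, then $v^*\in V_F$, and \eqref{eq:above} gives $T_\sigma v^*=v^*\preceq T_\tau v^*$ for all $\tau$. So $\sigma$ is $v^*$-greedy. The rest follows from Proposition~\ref{p:fop}.

(v) A solution $v$ satisfies $v\preceq T_\tau v$ for all $\tau$, so $v\preceq v^*$ by (S2). Next, $v^*\preceq T_\tau v_{\sigma_n}$ for all $\tau$ and $n$ by \eqref{eq:above}. Under order continuity, (iii) gives $v^*\preceq T_\tau v^*$. Any lower bound of $\{T_\tau v^*:\tau\in\Sigma\}$ lies below $v_\tau$ for every proper $\tau$, and hence below $v^*$. Therefore $Tv^*=v^*$.
\end{proof}

\begin{remark}
The two conditions in Lemma~\ref{l:hull}(iv) are abstract versions of those used to justify finite horizon dynamic programming in Chapter~3 of \cite{BS}. For the infinite horizon, Proposition~3.2 of \cite{B17} derives convergence of VFI from above by assuming that the restricted optimal cost solves the Bellman equation. Theorem~\ref{t:weak} does not assume this, and in Examples~\ref{e:lip} and~\ref{e:tree} it applies although that assumption is false. Unlike \cite{PSYeh}, we need neither contraction nor any greedy policy, but we obtain no rate of convergence.
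\end{remark}

\subsection{The Bellman Equation without Order Continuity}

Order continuity can fail when a policy operator takes a worst case over infinitely many models. We now give a substitute for it in Theorem~\ref{t:weak}(v).

Let $\X$ be a measurable space and $\ell\colon\X\to(0,\infty)$ a measurable weight. Write $b_\ell\X$ for the measurable functions with $\|v\|_\ell=\sup|v|/\ell<\infty$. Let $V$ be $b_\ell\X$ or its nonnegative cone $b_\ell\X_+$, ordered pointwise. Both are monotone sigma-complete, and infima of decreasing sequences are pointwise limits. Consider the following conditions.
\begin{enumerate}
\item[(P1)] $T_\sigma(v+t\ell)\leq T_\sigma v+t\ell$ for all $\sigma$, $v\in V$ and $t\geq0$.
\item[(P2)] Let $v,w\in V$ and let $(\rho_k)$ be a sequence of policies. If each $x$ has a $k$ with $T_{\rho_k}v(x)\leq w(x)$, then $T_\rho v\leq w$ for some policy $\rho$.
\item[(P3)] There is a stochastic kernel $\Pi$ on $\X$ such that $T_\sigma v(x)=T_\sigma w(x)$ for all $\sigma$ whenever $v=w$ holds $\Pi(x,\cdot)$-almost everywhere.
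\end{enumerate}
Condition (P3) is automatic for countable $\X$.

\begin{theorem}\label{t:bell}
Let $V$ be as above. If the hypotheses of Theorem~\ref{t:weak} and \textup{(P1)--(P3)} hold, then $v^*$ is the greatest solution of the Bellman equation.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{t:weak}(v), it suffices to show that $v^*\leq T_\tau v^*$ for every $\tau$. Fix $x_0\in\X$ and $\varepsilon>0$, and let $\mu=\sum_{n\geq0}2^{-n}\Pi^n(x_0,\cdot)$.

By Theorem~\ref{t:weak}(iii), a sequence of policy values decreases pointwise to $v^*$. Since $\mu$ is finite, we can choose a subsequence $(v_{\rho_k})_{k\geq0}$ with
\[
\mu\{v_{\rho_k}\geq v^*+2^{-k}\varepsilon\ell\}\leq2^{-k}.
\]
Put $w_k=v_{\rho_k}+(1-2^{-k})\varepsilon\ell$ and $f=\inf_kw_k$. By (P1), $T_{\rho_k}w_k\leq w_k$. Also $w_k\to v^*+\varepsilon\ell$ pointwise, so $v^*\leq f\leq v^*+\varepsilon\ell$ and $f\in V$.

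The set $N$ on which $w_k\geq v^*+\varepsilon\ell$ for all $k$ is $\mu$-null. For $x\notin N$, the convergent sequence $(w_k(x))$ has a term strictly below its limit, so its infimum $f(x)$ is attained. Let
\[
D=\{x:\Pi^n(x,N)=0\text{ for all }n\geq0\}.
\]
This measurable set contains $x_0$ and is disjoint from $N$. For $x\in D$ we have $\int\Pi^n(y,N)\,\Pi(x,dy)=0$ for all $n$, so $\Pi(x,D)=1$.

Define $w\in V$ to equal $f$ on $D$ and $w_0$ elsewhere. For $x\notin D$, the inequality $w\leq w_0$ gives $T_{\rho_0}w(x)\leq w_0(x)=w(x)$. For $x\in D$, choose $k$ with $w_k(x)=f(x)$. By (P3),
\[
T_{\rho_k}w(x)=T_{\rho_k}f(x)\leq T_{\rho_k}w_k(x)\leq w_k(x)=w(x).
\]
Hence $w\in V_F$ by (P2). Using \eqref{eq:above}, (P3) and (P1) in turn,
\[
v^*(x_0)\leq T_\tau w(x_0)=T_\tau f(x_0)\leq T_\tau v^*(x_0)+\varepsilon\ell(x_0).
\]
Since $\varepsilon$ and $x_0$ were arbitrary, the result follows.
\end{proof}

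\begin{remark}
Assembling one stationary policy from countably many nearly optimal ones is an idea from the theory of expected total rewards. See Ornstein \cite{Orn} and Feinberg and Sonin \cite{FS} for countable state spaces, and Frid \cite{Frid} and Sch\"al and Sudderth \cite{SchS} for Borel models. Here the operators need not be affine, convex or order continuous. Examples~\ref{e:lip} and~\ref{e:tree} show that neither (P1) nor (P3) can be omitted.
\end{remark}

\section{Applications}\label{s:app}

We treat a general control problem and then specialize it to optimal stopping.

\subsection{Robust Total Cost Problems}

\subsubsection{Model and policies}

Let the state space $\X$ and the action space $\A$ be nonempty Borel spaces, and let $Q$ be a nonempty countable set of models. Model $q$ has a Borel cost $c_q(x,a)\in[0,\infty)$, a Borel discount factor $\beta_q(x,a,y)\in[0,\infty)$ and a Borel stochastic kernel $P_q(x,a,dy)$. Termination is represented by $\beta_q=0$, and we set $0\cdot\infty=0$. The equation of interest is
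\begin{equation}\label{eq:rob}
v(x)=\inf_{a\in\A}B(x,a,v),
\end{equation}
where
\[
B(x,a,v)=\sup_{q\in Q}\Big\{c_q(x,a)+\int\beta_q(x,a,y)v(y)\,P_q(x,a,dy)\Big\}.
\]

A stationary policy is a universally measurable map $\sigma\colon\X\to\A$. Put $T_\sigma v(x)=B(x,\sigma(x),v)$, and let $K_\sigma$ be the same operator with all costs set to zero. The cost of $\sigma$ is the increasing limit $g_\sigma=\lim_nT_\sigma^n0$, which may be infinite. Monotone convergence gives $T_\sigma g_\sigma=g_\sigma$. Let $g^*=\inf_\sigma g_\sigma$, the pointwise infimum over all stationary policies.

Fix a Borel weight $\ell\colon\X\to(0,\infty)$. Let $V=b_\ell\X_+$, where $\X$ carries its universally measurable sets.

\begin{assumption}\label{a:rob}
The following conditions hold.
\begin{enumerate}
\item For some $M<\infty$, $\int\beta_q(x,a,y)\ell(y)P_q(x,a,dy)\leq M\ell(x)$ for all $x,a,q$.
\item Some Borel policy $\hat\sigma$ has $g_{\hat\sigma}\in V$.
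\item If $g_\sigma\in V$, then $\liminf_nK_\sigma^n\ell(x)=0$ for every $x$.
\end{enumerate}
\end{assumption}

In an undiscounted shortest path problem with one model and $\ell=1$, condition (iii) says that policies with bounded cost terminate almost surely. It requires no uniformity in states or policies.

Let $\Sigma$ be the set of stationary policies with $T_\sigma0\in V$. By (i), these policies define an ADP on $V$.

A function $f$ is \emph{lower semianalytic} if every set $\{f<r\}$ is analytic. We use the following facts about $[0,\infty]$-valued functions on Borel spaces, from Lemma~7.30 and Propositions~7.44, 7.46--7.48 and~7.50 of \cite{BS}.
\begin{enumerate}
\item[(F1)] Universal measurability is preserved by composition and by integration against a Borel stochastic kernel.
\item[(F2)] Lower semianalytic functions include the Borel functions and are universally measurable. They are closed under sums, countable suprema and infima, multiplication by nonnegative Borel functions, Borel substitutions, and integration against a Borel stochastic kernel.
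\item[(F3)] If $f$ is lower semianalytic on $\X\times\A$, so is $\inf_af(\cdot,a)$. For each $\varepsilon>0$, some universally measurable $\sigma$ has $f(x,\sigma(x))\leq\inf_af(x,a)+\varepsilon$ for all $x$.
\end{enumerate}
If $\A$ is countable, $\X$ may instead be any measurable space, with all three notions of measurability read as ordinary measurability. In (F3) one then selects the first suitable action.

\subsubsection{Optimality}

\begin{theorem}\label{t:rob}
Under Assumption~\ref{a:rob}, $g^*$ is the value function, and the following hold.
\begin{enumerate}
\item $g^*$ is lower semianalytic, $T^ng_{\hat\sigma}\downarrow g^*$, and $g_{\sigma_n}\downarrow g^*$ for some sequence of policies. Bellman's principle of optimality holds.
\item If a run satisfies $T_{\sigma_n}v_n\leq\inf_aB(\cdot,a,v_n)+\varepsilon_n\ell$ with $0\leq\varepsilon_n\to0$, then $v_n\downarrow g^*$.
\item Suppose $Q$ is finite, or else that $M\leq1$ and some Borel stochastic kernel $\Pi$ has $P_q(x,a,\cdot)\ll\Pi(x,\cdot)$ for all $x,a,q$. Then $g^*$ is the greatest solution of \eqref{eq:rob} in $V$.
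\item If $\A$ is finite, then the fundamental optimality properties hold and VFI, OPI and HPI converge.
\end{enumerate}
\end{theorem}

A kernel $\Pi$ as in (iii) exists if $\X$ or $\A$ is countable, or if all transitions have densities with respect to one $\sigma$-finite measure.

\begin{proof}
We begin with weak stability. The policy $\hat\sigma$ is proper. If $T_\sigma w\leq w$ with $w\in V$, then $T_\sigma^n0\leq w$ for all $n$. So $g_\sigma$ is a fixed point in $V$ and satisfies (S1). For $v,w\in V$,
\begin{equation}\label{eq:K}
|T_\sigma v-T_\sigma w|\leq K_\sigma|v-w|\leq M\|v-w\|_\ell\,\ell.
\end{equation}
The operator $K_\sigma$ is order preserving and positively homogeneous. Hence any lower bound $b$ of a descent sequence $(v_n)$ for $T_\sigma$ satisfies
\[
b\leq v_n\leq T_\sigma^nv_0\leq g_\sigma+\|v_0-g_\sigma\|_\ell\,K_\sigma^n\ell.
\]
Taking the lower limit at each state gives (S2).

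Condition (R1) follows by choosing the better of two actions at each state. For (R2), let $v\in V$ be lower semianalytic. By (F2) and (F3), so is $v'=\inf_aB(\cdot,a,v)$, and $0\leq v'\leq T_{\hat\sigma}v$. Applying (F3) to $B(x,a,v)/\ell(x)$ gives policies with $v'\leq T_{\tau_k}v\leq v'+\ell/k$. They lie in $\Sigma$ because $T_{\tau_k}0\leq T_{\tau_k}v$, and so $Tv=v'$. By \eqref{eq:K}, the policy operators are continuous for $\|\cdot\|_\ell$. Lemma~\ref{l:hull}(iv) shows that $(\tau_k)$ is a $v$-greedy sequence. Since $g_{\hat\sigma}$ is Borel, induction gives $g_{\hat\sigma}\in V_R$. Thus Theorem~\ref{t:weak} applies.

To identify $v^*$, let $\tau$ be any stationary policy and put $w=\min\{g_\tau,g_{\hat\sigma}\}\in V$. Let $\rho$ follow $\tau$ where $g_\tau<g_{\hat\sigma}$ and $\hat\sigma$ elsewhere. Then $T_\rho w\leq w$, so $\rho$ lies in $\Sigma$, is proper, and satisfies $v^*\leq g_\rho\leq w\leq g_\tau$. With Theorem~\ref{t:weak}(iii), this gives $v^*=g^*$. Part (i) now follows from Theorem~\ref{t:weak} and (F2).

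In (ii), we have $T_{\sigma_n}v_n\leq T_\tau v_j+\varepsilon_n\ell$ for all $\tau\in\Sigma$ and $n\geq j$. The right side converges in norm to $T_\tau v_j$. By parts (i), (ii) and (iv) of Lemma~\ref{l:hull}, the run is asymptotically greedy, and Theorem~\ref{t:weak}(ii) applies.

For (iii), finiteness of $Q$ and dominated convergence give order continuity, so Theorem~\ref{t:weak}(v) applies. In the other case (P1) and (P3) hold by assumption. Condition (P2) holds by following, at each $x$, the first $\rho_k$ with $T_{\rho_k}v(x)\leq w(x)$. So Theorem~\ref{t:bell} applies. In both cases $Tg^*=g^*$, which is \eqref{eq:rob} because $g^*$ is lower semianalytic. Any solution $v\in V$ of \eqref{eq:rob} satisfies $v\leq T_\sigma v$ for all $\sigma$, and so $v\leq g^*$ by (S2).

If $\A$ is finite, the first minimizing action defines a greedy policy at every $v\in V$. Theorem~\ref{t:main}(iii) then gives (iv).
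\end{proof}

For shortest path problems with one model and countably many disturbances, Bertsekas \cite{B18} identifies the greatest solution in a suitable class with the optimal cost over possibly nonstationary policies of finite expected duration. Theorem~\ref{t:rob} concerns stationary policies, and it allows general transitions and model uncertainty.

\subsection{Optimal Stopping with Unbounded Costs}

Let $(X_t)$ be Markov with kernel $P$ on an arbitrary measurable space. Stopping costs $e(X_t)$ and continuing costs $c(X_t)$, where $e$ and $c$ are measurable, finite and nonnegative. As in \cite{PSY}, we consider policies that stop on $\bar E=\{e\leq c\}$. Let $\bar\tau$ be the first time in $\bar E$ and, when it is almost surely finite, put
\[
\bar g(x)=\mathbb E_x\Big[\sum_{t<\bar\tau}c(X_t)+e(X_{\bar\tau})\Big].
\]
This is the preceding model with $|Q|=1$ and two actions, both of which mean stopping on $\bar E$. The discount factor is $0$ on stopping and $1$ on continuing.

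\begin{proposition}\label{p:stop}
Suppose that $\mathbb P_x\{\bar\tau<\infty\}=1$ and $\bar g(x)<\infty$ for each $x$. Then, with $\ell=1+\bar g$, the fundamental optimality properties hold on $b_\ell\X_+$, and VFI, OPI and HPI converge.
\end{proposition}

\begin{proof}
Let $\hat\sigma$ stop only on $\bar E$, so that $g_{\hat\sigma}=\bar g\in V$. Write $K=K_{\hat\sigma}=\one_{\bar E^c}P$. The identity $\bar g=T_{\hat\sigma}^n0+K^n\bar g$ gives $K\bar g\leq\bar g$ and $K^n\bar g\to0$ pointwise. Also $K^n1(x)=\mathbb P_x\{\bar\tau\geq n\}\to0$. Since $K_\sigma\leq K$ for all $\sigma$, Assumption~\ref{a:rob} holds with $M=1$. Now apply Theorem~\ref{t:rob}(iv).
\end{proof}

Theorem~4.3 of \cite{PSY} is the case in which $e$, $c$ and $\bar g$ are bounded. Existence of optimal rules under integrability conditions is classical \cite{Shi}. The point here is that the abstract theory gives the full list of conclusions without uniform bounds.

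\section{Conclusion}\label{s:con}

The optimality and convergence theorems of \cite{PSY} remain valid under weak stability. In the sense of Theorem~\ref{t:conv}, this is the weakest condition on policy operators that guarantees convergence when greedy policies exist only on part of the value space. With only approximate greedy choice, convergence and the principle of optimality survive under the hypotheses of Theorem~\ref{t:weak}, while the Bellman equation needs an additional assumption. We have not determined the weakest stability condition for regular programs on a general value space. Nor have we found a replacement for (P1)--(P3) that makes no reference to a state space.

\section{Appendix}

The examples below show the limits of the hypotheses and conclusions. All function spaces are ordered pointwise, and all subsets of a state space are measurable.

\subsection{The Scope of Weak Stability}

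\begin{example}\label{e:strict}
Let $V$ be the bounded nonnegative functions on $\mathbb Z$. Choose $\beta(x)\in\{1/2,2\}$ for $x\geq0$ so that $d_n=\beta(0)\cdots\beta(n-1)$ has lower limit $0$ and is at least $1$ infinitely often. Define
\[
Sv(x)=\begin{cases}
\beta(x)v(x+1), & x\geq0,\\
\sup_{y\leq-2}v(y), & x=-1,\\
0, & x\leq-2.
\end{cases}
\]
For $n\geq2$, the value $S^n1(x)$ is $d_{x+n}/d_x$ if $x\geq0$ and $0$ otherwise. A descent sequence satisfies $v_n\leq(\sup v_0)S^n1$, so its only lower bound in $V$ is the fixed point $0$. Hence $S$ is weakly stable.

Since $S^n1\geq\one_{\{0\}}$ infinitely often, $S^n1$ does not converge to $0$ in any pospace topology. Moreover, $\one_{\{y\leq-k\}}\downarrow0$ while $S\one_{\{y\leq-k\}}(-1)=1$ for all $k$. So $S$ is not order continuous.
\end{example}

\begin{example}\label{e:mono}
Let $V=\RR_+^2$ and $f(x)=\frac{1+x}{2}\one\{x>1\}$. Take the policy operators
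\[
S(x,y)=\big(f(x),\,(y+1)\one\{x>1\}\big),
\qquad
R_k(x,y)=\big(\max\{f(x),1+1/k\},\,0\big),
\]
for $k\geq1$. Each $R_k$ is globally stable. Every supersolution of $S$ has $x\leq1$ and is sent to the fixed point $0$, and $v\preceq Sv$ only when $v=0$. Thus every policy operator is order stable, and its monotone trajectories converge to its fixed point.

The program is order bounded. It is also regular, since $S$ is greedy when $x\leq1$ and $R_k$ is greedy for large $k$ when $x>1$. Yet $T^n(2,0)=(1+2^{-n},0)\downarrow(1,0)$, whereas $v^*=(0,0)$.
\end{example}

\subsection{What Is Lost without Regularity}

In all remaining examples, every policy operator is globally stable under pointwise convergence and the program is order bounded.

\begin{example}
On $\RR_+$, let $T_av=a(1+a)+(1-a)v$ for $a\in(0,1]$. Theorem~\ref{t:weak} applies, with $v_a=1+a$ and $v^*=1$. No policy is optimal, and every $v\in[0,1]$ solves the Bellman equation.
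\end{example}

\begin{example}
On $\RR_+^2$, let $T_1(x,y)=(y/2,1)$ and $T_2(x,y)=(1,x/2)$. Both maps preserve minima of pairs, so $V_R=V_F$, but (R1) fails. Here $v^*=(1/2,1/2)$ while $T^n(1,1)\downarrow0$.

Next let $T_a(x,y)=(a,\one\{x>0\})$ for $a\in(0,1]$. Then (R1) holds and $T_{1/k}v\downarrow Tv$ for all $v$. However, $v^*=(0,1)$ while $T^2v=0$. So the definition of a greedy sequence cannot be reduced to $T_{\tau_k}v\downarrow Tv$.
\end{example}

\subsection{Failure of the Bellman Equation}

In the next two examples, $\ell=1$ and $V=b_\ell\X_+$. Actions are chosen state by state, and the policy operators are Lipschitz in the supremum norm. Hence (R1) and (P2) hold, and $V_R=V_F$ by Lemma~\ref{l:hull}(iv). Theorem~\ref{t:weak} therefore applies.

\begin{example}\label{e:lip}
Fix $\lambda>1$ and let $\X=\{0,1,\ldots\}\cup\{\infty\}$. For $a\in(0,1]$, define $T_av(0)=a$ and
\[
T_av(n)=\min\{1,\lambda v(n-1)\}\quad(1\leq n<\infty),
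\qquad
T_av(\infty)=\min\Big\{1,\sup_{n<\infty}v(n)\Big\}.
\]
For $k>n$ we have $T_a^kv(n)=\min\{1,\lambda^na\}$, and so $T_a^kv(\infty)=1$ for large $k$. Thus $v^*=\one_{\{\infty\}}$, while $Tv^*=0$. Condition (P3) holds, and (P1) fails only by the factor $\lambda$, which can be arbitrarily close to $1$.
\end{example}

\begin{example}\label{e:tree}
We adapt the diagonal construction in \cite{Orn}. Start from a single point $o$. At each countable ordinal stage, adjoin all sequences $y=(y_1,y_2,\ldots)$ of points from earlier stages. The resulting set $Y$ contains every sequence of its own points. Passing repeatedly from a point to one of its terms reaches $o$ in finitely many steps, without repetition.

Let $\X=Y\cup\{\infty\}$. For $\sigma\colon Y\to\{1,2,\ldots\}$, define $T_\sigma v(o)=0$ and, for $y\in Y\setminus\{o\}$,
\[
T_\sigma v(y)=\min\big\{1,\,1/\sigma(y)+v(y_{\sigma(y)})\big\},
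\qquad
T_\sigma v(\infty)=\min\Big\{1,\sup_Yv\Big\}.
\]
At each $y\in Y$, the sequence $T_\sigma^nv(y)$ is eventually equal to a number $v_\sigma(y)$ independent of $v$.

Let $s=\sup_Yv_\sigma$ and choose $y_n$ with $v_\sigma(y_n)>s-1/n$. If $s<1$, the point $y=(y_n)$ has $v_\sigma(y)>s$, which is impossible. Hence $s=1$ and $T_\sigma^nv(\infty)\to1$ for every $\sigma$.

On the other hand, from a given $y$ a policy can choose the action $m2^k$ at step $k\geq1$, at total cost at most $1/m$. So again $v^*=\one_{\{\infty\}}$, while $Tv^*(\infty)=0$. This time (P1) and (P2) hold.
\end{example}

\end{document}
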